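\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pb}{\bar{\Phi}}

\title{FWER Control Can Adapt to Unknown Correlation\\ for Normal Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under strong correlation, the Bonferroni threshold for $n$ normal $p$-values is too small by a power of $n$. The usual remedies require the correlation matrix, a model for it, or replicated data. We show that adaptation is possible from a single vector of test statistics. For every $n$ and every correlation matrix, the ordered two-sided null $p$-values satisfy $\PP(\min_k P_{(k)}/P_{(k+1)}\le a)\le 14a$. Hence, rejecting all $p$-values below a multiplicative gap of size $14/\alpha$ controls the familywise error rate (FWER) at level $\alpha$. This rule does not involve $n$, and it attains the oracle boundary for exact recovery by thresholding. We also construct a data-driven effective number of hypotheses. The resulting cutoff is valid under every correlation matrix and, when the eigenvalues stay away from zero, is first-order optimal in a class containing all symmetric monotone closed testing procedures.
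\end{abstract}

\section{Introduction}

Genetic association studies, brain imaging and many other large experiments produce strongly correlated test statistics. Often only these statistics are released, so that the analyst has one observation of a long random vector and no reliable knowledge of its correlation matrix. The correlation nevertheless governs how large the null statistics can be; see Efron~\cite{Efron}.

This article is concerned with the familywise error rate (FWER), the probability of making any false rejection. For normal statistics with a common correlation $\rho>0$, Das and Bhandari~\cite{DasB} bound the limiting FWER of the Bonferroni method by $\alpha(1-\rho)$, and Dey and Bhandari~\cite{DeyB} prove that the limit is zero. Dey~\cite{Dey} finds the same behavior for stepwise procedures. The reason is that the smallest of $n$ null $p$-values is $n^{-(1-\rho)+o(1)}$, far above $\alpha/n$.

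The known ways of recovering this loss use more information. The effective number of tests of Cheverud~\cite{Chev} is computed from the correlation matrix. Resampling methods adapt to unknown dependence but need replicated observations; see Westfall and Young~\cite{WY} and Meinshausen, Maathuis and B\"uhlmann~\cite{MMB}. Datta and Dey~\cite{DD} and Hiltunen and Rho~\cite{HR} sharpen the Bonferroni cutoff by assuming equicorrelation, and the former also treat block structures and pose the problem of general correlations. Gao and Stoev~\cite{GS} obtain the boundary for exact recovery by thresholding under a weak dependence condition, which excludes equicorrelation.

Here we ask for a procedure that sees one vector of normal statistics, controls FWER in finite samples under \emph{every} correlation matrix, and still lowers its cutoff when the correlation permits. We give two such procedures. The first rests on a new inequality: however null statistics are correlated, and however many there are, they are unlikely to leave a wide gap anywhere between zero and their maximum. Statistics lying beyond a wide gap may therefore be rejected. The second procedure also works when the signals overlap the nulls, and we prove a matching lower bound for its cutoff. In the equicorrelated setup this yields a new phase boundary, strictly between that of Bonferroni and that of an analyst who knows the correlation.

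Our first procedure is related to the spacing test of Taylor, Loftus and Tibshirani~\cite{TLT}, which also uses a ratio of normal tail probabilities. That test concerns the largest statistic only, and requires the covariance. The dimension-free inequalities of Chernozhukov, Chetverikov and Kato~\cite{CCK} and Kozbur~\cite{Kozbur} bound the chance that a given order statistic falls in a short interval, whereas we bound the chance that all statistics avoid some interval. Our second procedure resembles adaptive Bonferroni methods, which estimate the number of true nulls by counting large $p$-values~\cite{SS,Guo}. Their known guarantees assume independence or particular forms of dependence.

Section 2 fixes the model and notation. Section 3 proves the gap inequality and derives its consequences for testing. Section 4 treats the effective number of hypotheses and its optimality. Section 5 works out the equicorrelated case, and Section 6 discusses limitations.

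\section{Preliminaries}

We observe $X=(X_1,\ldots,X_n)\sim N_n(\mu,\Sigma_n)$, where $\Sigma_n$ is an unknown and possibly singular correlation matrix. We test $H_{0i}:\mu_i=0$ against $\mu_i\ne0$; one-sided hypotheses are treated at the end of Section 3. Let $I_0$ and $I_1$ be the index sets of the true and false nulls. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\Pb=1-\Phi$, and
$$Y_i=|X_i|,\qquad P_i=2\Pb(Y_i),\qquad M=\max_{i\in I_0}Y_i,\qquad \ell=\sqrt{2\ln n}.$$
Our point of departure is the following result of~\cite{DeyB}.

\begin{theorem}[Dey and Bhandari]\label{thm:DB}
If $\mu=0$ and all correlations equal $\rho\in(0,1]$, then for each $\alpha\in(0,1)$, $\PP(\max_iX_i>\Phi^{-1}(1-\alpha/n))\to0$ as $n\to\infty$.
\end{theorem}

By symmetry, the FWER of the two-sided Bonferroni method tends to zero as well.

For a list $p=(p_1,\ldots,p_m)$ of numbers in $(0,1]$, let $p_{(1)}\le\cdots\le p_{(m)}$ be its ordered values, and put $p_{(m+1)}=1$. We measure its wide gaps by
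$$\Gamma_s(p)=\sum_{k=1}^m\Big(\ln\frac{p_{(k+1)}}{p_{(k)}}-s\Big)_+,\qquad s>0.$$
The $k$th term is the integral of $du/u$ over the set where $p_{(k)}<e^{-s}u$ and $u\le p_{(k+1)}$. Hence
\begin{equation}\label{eq:int}
\Gamma_s(p)=\int_0^1\mathbb{I}\big\{\text{no $p_i$ lies in }[e^{-s}u,u),\ \ p_{(1)}<e^{-s}u\big\}\,\frac{du}{u}.
\end{equation}
Also, for $0<r<s$,
\begin{equation}\label{eq:count}
\#\{k: p_{(k)}\le e^{-s}p_{(k+1)}\}\le \Gamma_{s-r}(p)/r .
\end{equation}

We shall use some standard facts. The hazard function $h=\phi/\Pb$ satisfies $h(t)>t$, $0<h'(t)<1$ and $h''(t)>0$ for all real $t$ (Sampford~\cite{Samp}). Thus, for $\delta>0$,
\begin{equation}\label{eq:haz}
\frac{\Pb(t+\delta)}{\Pb(t)}=\exp\Big(-\int_t^{t+\delta}h\Big)\quad\text{decreases in $t$ and is at most }e^{-t\delta}.
\end{equation}
For $t\ge0$ we have $2\Pb(t)\le e^{-t^2/2}$. Finally, $\EE M\le\sqrt{2\ln(2n)}$, and Gaussian concentration gives
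\begin{equation}\label{eq:conc}
\PP(M>\EE M+t)\le e^{-t^2/2},\qquad \PP(M<\EE M-t)\le e^{-t^2/2}.
\end{equation}

\section{Main Results}

We begin with the central theorem of this article.

\begin{theorem}\label{thm:gap}
Let $\mu=0$. For every $n$, every correlation matrix $\Sigma_n$ and every $a\in(0,1)$,
$$\PP\big(P_{(k)}\le aP_{(k+1)}\ \text{for some }1\le k\le n\big)\le14a .$$
\end{theorem}

The theorem suggests the following \emph{gap procedure} with ratio $a$. Find the largest $k\le n$ with $P_{(k)}\le aP_{(k+1)}$, and reject the hypotheses with the $k$ smallest $p$-values. If there is no such $k$, reject nothing. Equivalently,
\begin{equation}\label{eq:rule}
\text{reject $H_{0i}$ if, for some $u\le 1$, we have $P_i\le au$ and no $p$-value lies in $(au,u)$.}
\end{equation}

\begin{corollary}\label{cor:fwer}
The gap procedure with $a=\alpha/14$ has $FWER\le\alpha$ for all $n$, $\mu$ and $\Sigma_n$.
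\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:fwer}]
By \eqref{eq:rule}, a rejected true null remains rejected after the false nulls are removed from the list. Apply Theorem \ref{thm:gap} to $(X_i)_{i\in I_0}$.
\end{proof}

The gap may occur anywhere, and a union bound over its location would introduce a factor growing with $n$. We avoid this by working with $\EE\Gamma_s(P)$, where $P=(P_1,\ldots,P_n)$. The proof has three steps:
\begin{enumerate}
\item Showing, by isoperimetry, that $e^s\,\EE\Gamma_s(P)$ is nonincreasing in $s$. It then suffices to bound $\EE\Gamma_s(P)$ at a single $s$.
\item Bounding $\EE\Gamma_s$ for one-sided $p$-values with nonnegative correlations, by rearrangement.
\item Removing the restriction on the correlations by adding a common normal factor.
\end{enumerate}
Each step is the content of one lemma. The first uses two classical inequalities.

\begin{theorem}[\v{S}id\'ak~\cite{Sidak}]\label{thm:sidak}
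Let $(Z_0,\ldots,Z_m)$ be a centered normal vector and $x,y>0$. Then
$\PP(|Z_0|>x \mid \max_{1\le j\le m}|Z_j|\le y)\le\PP(|Z_0|>x)$.
\end{theorem}

\begin{theorem}[Bakry and Ledoux~\cite{BL}; see also Bobkov~\cite{Bobkov}]\label{thm:iso}
Let $\nu$ be the standard normal law on $\mathbb{R}^n$ conditioned on a convex set with nonempty interior. If a Borel set $A$ has $\nu(A)=\Pb(z)$, then its Euclidean $\delta$-neighborhood has $\nu$-measure at least $\Pb(z-\delta)$.
\end{theorem}

\begin{lemma}\label{l1}
Let $\mu=0$. For $0<y\le x$, let $E(y,x)$ be the event that no $Y_i$ lies in $(y,x]$ and some $Y_i$ exceeds $x$. Then $\PP(E(y,x))/\Pb(x)$ is nonincreasing in $x\ge y$. Consequently, $e^s\,\EE\Gamma_s(P)$ is nonincreasing in $s$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l1}]
Write $X_i=\langle v_i,\xi\rangle$, where the $v_i$ are unit vectors and $\xi\sim N_n(0,I_n)$. For a nonempty index set $S$ and signs $\varepsilon\in\{-1,1\}^S$, let
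$$L_S=\{t\in\mathbb{R}^n:|\langle v_j,t\rangle|\le y\ \text{for all }j\notin S\},\qquad g_{S,\varepsilon}(t)=\min_{i\in S}\varepsilon_i\langle v_i,t\rangle .$$
The event $E(y,x)$ is the disjoint union of the events $\{\xi\in L_S,\ g_{S,\varepsilon}(\xi)>x\}$. The set $L_S$ is symmetric and convex, has nonempty interior, and does not depend on $x$. Fix $(S,\varepsilon)$, write $g=g_{S,\varepsilon}$, and let $\nu$ be the law of $\xi$ given $\xi\in L_S$. It suffices to show that $\nu(g>x)/\Pb(x)$ is nonincreasing.

Let $y\le x-\delta<x$. We may assume $\nu(g>x)>0$, and we define $z$ by $\nu(g>x)=\Pb(z)$. For any $i\in S$, the symmetry of $\nu$ and Theorem \ref{thm:sidak} give
$$\nu(g>x)\le\tfrac12\,\nu\big(|\langle v_i,\cdot\rangle|>x\big)\le\Pb(x),$$
so $z\ge x$. Since $g$ is $1$-Lipschitz, $\{g>x-\delta\}$ contains the $\delta$-neighborhood of $\{g>x\}$. Theorem \ref{thm:iso} and \eqref{eq:haz} now yield
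$$\frac{\nu(g>x-\delta)}{\nu(g>x)}\ge\frac{\Pb(z-\delta)}{\Pb(z)}\ge\frac{\Pb(x-\delta)}{\Pb(x)},$$
which proves the first claim.

For $p=P$, the event in \eqref{eq:int} is $E(y,x)$ with $2\Pb(y)=u$ and $2\Pb(x)=e^{-s}u$. So, for each $u\in(0,1)$, its probability multiplied by $e^s$ is nonincreasing in $s$. Integrating over $u$ gives the second claim.
\end{proof}

For the second step we need the one-dimensional case of Neeman's extension~\cite{Neeman} of Borell's noise stability inequality.

\begin{theorem}[Neeman]\label{thm:neeman}
Let $Z_1,\ldots,Z_m$ be jointly normal with zero means, unit variances and nonnegative correlations. For Borel sets $A_i\subset\mathbb{R}$, define $t_i$ by $\Phi(t_i)=\PP(Z_i\in A_i)$. Then
$$\PP(Z_i\in A_i\ \text{for all }i)\le\PP(Z_i\le t_i\ \text{for all }i).$$
\end{theorem}

We allow nonpositive means in the next two lemmas, with a view to one-sided tests.

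\begin{lemma}\label{l2}
Let $U_1,\ldots,U_m$ be jointly normal with nonpositive means, unit variances and nonnegative correlations, and let $Q_i=\Pb(U_i)$. Then, for all $s>0$,
$$\EE\Gamma_s(Q)\le-\ln(1-e^{-s}).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l2}]
Put $b=e^{-s}$ and fix $u\in(0,1)$. Define $v,v_1,v_2$ by $\Pb(v)=u$, $\Pb(v_1)=bu$ and $\Pb(v_2)=(1-b)u$. If $\EE U_i=-d\le0$, then \eqref{eq:haz} gives
$$\Pb(v_1+d)\le b\,\Pb(v+d),\qquad \Pb(v_2+d)\le(1-b)\Pb(v+d).$$
Adding these, we get $\PP(U_i\notin(v,v_1])\le\PP(U_i\le v_2)$. Theorem \ref{thm:neeman}, applied to the centered variables, therefore shows that
$$\PP\big(\text{no $Q_i$ lies in }[bu,u)\big)\le\PP(U_i\le v_2\ \text{for all }i)=\PP\big(Q_{(1)}\ge(1-b)u\big).$$
Subtract $\PP(Q_{(1)}\ge u)$ from both sides. The left side becomes the probability of the event in \eqref{eq:int}. Hence
$$\EE\Gamma_s(Q)\le\EE\int_0^1\mathbb{I}\Big\{Q_{(1)}<u\le\frac{Q_{(1)}}{1-b}\Big\}\frac{du}{u}\le-\ln(1-b).\qedhere$$
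\end{proof}

The last bound holds whatever the value of $Q_{(1)}$. This is why neither the dimension nor the correlations appear in the result.

\begin{lemma}\label{l3}
Let $W_1,\ldots,W_m$ be jointly normal with nonpositive means, unit variances and arbitrary correlations, and let $Q_i=\Pb(W_i)$. Then, for all $s>0$,
$$\EE\Gamma_s(Q)\le-2\ln(1-e^{-s/2}).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l3}]
Let $\theta\sim N(0,1)$ be independent of $W$, and put $U_i=(W_i+\theta)/\sqrt2$ and $Q_i'=\Pb(U_i)$. The correlations of $U$ are $(1+\operatorname{Corr}(W_i,W_j))/2\ge0$, so Lemma \ref{l2} applies to $Q'$. Moreover, $U$ and $W$ have the same ordering. Let $w_1\ge\cdots\ge w_m$ be the ordered values of $W$, and let $w_{m+1}=-\infty$. Then
$$G_k:=\ln\frac{Q_{(k+1)}}{Q_{(k)}}=\int_{w_{k+1}}^{w_k}h(t)\,dt,\qquad
G_k':=\ln\frac{Q'_{(k+1)}}{Q'_{(k)}}=\frac1{\sqrt2}\int_{w_{k+1}}^{w_k}h\Big(\frac{t+\theta}{\sqrt2}\Big)dt .$$
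For every real $t$,
$$\EE\, h\Big(\frac{t+\theta}{\sqrt2}\Big)\ge h\Big(\frac t{\sqrt2}\Big)\ge\frac{h(t)}{\sqrt2}.$$
The first inequality is Jensen's. The second holds for $t\le0$ because $h$ is increasing. It holds for $t>0$ because $th'(t)<t<h(t)$, so that $h(t)/t$ is decreasing.

It follows that $\EE(G_k'\mid W)\ge G_k/2$. By Jensen's inequality again,
$$\EE\big[(G_k'-s/2)_+\mid W\big]\ge\tfrac12(G_k-s)_+ .$$
Summing over $k$ gives $\EE\Gamma_s(Q)\le2\,\EE\Gamma_{s/2}(Q')$, and Lemma \ref{l2} completes the proof.
\end{proof}

We can now combine the three lemmas.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take $W=(X,-X)$ in Lemma \ref{l3}. Then $Q_{(k)}=P_{(k)}/2$ for $k\le n$ and $Q_{(n+1)}\ge1/2$, so $\Gamma_s(P)\le\Gamma_s(Q)$ for all $s$. With $s_0=2\ln(10/7)$ we obtain
$$e^{s_0}\,\EE\Gamma_{s_0}(P)\le\frac{2\ln(10/3)}{0.49}<4.92 .$$
We may assume $a<1/14$. Then $s=\ln(1/a)$ satisfies $s-1>s_0$. By \eqref{eq:count} and Lemma \ref{l1},
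$$\EE\,\#\{k:P_{(k)}\le aP_{(k+1)}\}\le\EE\Gamma_{s-1}(P)\le4.92\,e^{1-s}<14a.\qedhere$$
\end{proof}

\begin{remark}\label{rem:sharp}
Theorem \ref{thm:gap} is sharp up to the constant, since $P_{(1)}/P_{(2)}$ is uniform under independence. It fails for general dependent uniform $p$-values. Give one randomly chosen index a $U(0,1/n)$ value and all others a common $U(1/n,1)$ value. Each $p$-value is then uniform, yet $P_{(1)}/P_{(2)}\to0$ in probability.
\end{remark}

We turn to power. Let $u^*$ be defined by $\PP(\min_{i\in I_0}P_i\le u^*)=\alpha$. This is the exact $p$-value threshold of an oracle who knows both $\Sigma_n$ and $I_0$.

\begin{theorem}\label{thm:power}
Fix $\alpha\in(0,1)$ and consider the gap procedure with $a=\alpha/14$.
\begin{enumerate}
\item[(a)] For every $n$, $\mu$ and $\Sigma_n$ with $I_0$ and $I_1$ nonempty,
$$\PP(\text{all false nulls are rejected})\ge\PP\Big(\max_{i\in I_1}P_i\le au^*\Big)-\alpha .$$
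\item[(b)] Consider any sequence of models with $\EE M\to\infty$ and
\begin{equation}\label{eq:sep}
\PP\big(\operatorname{sgn}(\mu_i)X_i>M\ \text{for all }i\in I_1\big)\to1 .
\end{equation}
Move each nonzero mean away from zero by $\delta_n$, where $\delta_n\EE M\to\infty$. Then the rejected set equals $I_1$ with probability at least $1-\alpha-o(1)$.
\item[(c)] If $\mu=0$ and all eigenvalues of $\Sigma_n$ are at least $\lambda>0$, then $\liminf_{n\to\infty}FWER\ge a^{1/\lambda}$.
\end{enumerate}
\end{theorem}

By (a), when the aim is to find all signals, ignorance of $\Sigma_n$ costs a constant factor in the $p$-value threshold. Under equicorrelation the Bonferroni method loses a factor $n^{\rho-o(1)}$. Condition \eqref{eq:sep} is necessary for any cutoff to recover the support and the signs of $\mu$ consistently, even a cutoff chosen with knowledge of $\mu$, $\Sigma_n$ and $X$. Since $\delta_n$ may tend to zero, (b) says that the gap procedure attains this oracle boundary. Part (c) covers the equicorrelated setup with $\lambda=1-\rho$, and stands in contrast to Theorem \ref{thm:DB}.

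\begin{proof}[Proof of Theorem \ref{thm:power}]
All false nulls are rejected whenever $\max_{I_1}P_i\le a\min_{I_0}P_i$. This gives (a). In (b), with probability tending to one, the shifted statistics satisfy $Y_i>M+\delta_n$ for all $i\in I_1$, and $M\ge\EE M/2$ by \eqref{eq:conc}. By \eqref{eq:haz}, the ratio $\max_{I_1}P_i/\min_{I_0}P_i$ is then at most $\exp(-\delta_n\EE M/2)$, which tends to zero. Corollary \ref{cor:fwer} finishes (b).

For (c), write $X=V+\sqrt\lambda\,\xi$, where $V\sim N_n(0,\Sigma_n-\lambda I_n)$ and $\xi\sim N_n(0,I_n)$ are independent. Fix $\eta\in(0,1)$, and put $z=(1-\eta)\sqrt\lambda\,\ell$ and $\delta=\ln(1/a)/z$. Let $T_i=\max(z,\max_{j\ne i}Y_j)$. For $\varepsilon=\pm1$, define
$$A_{i,\varepsilon}=\{\varepsilon X_i>T_i,\ |\xi_i|\le\ell\},\qquad B_{i,\varepsilon}=\{\varepsilon X_i>T_i+\delta\}.$$
Conditioning on $V$ shows that $\PP(\max_iY_i\le z)\le\PP(\sqrt\lambda|\xi_1|\le z)^n\to0$. Also $\PP(\max_i|\xi_i|>\ell)\to0$, and ties have probability zero. Hence $\sum_{i,\varepsilon}\PP(A_{i,\varepsilon})\to1$.

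Adding $\varepsilon\delta/\sqrt\lambda$ to $\xi_i$ maps $A_{i,\varepsilon}$ into $B_{i,\varepsilon}$. It multiplies the density of $\xi$ by at least $\exp(-\ell\delta/\sqrt\lambda-\delta^2/(2\lambda))$, which tends to $a^{1/(\lambda(1-\eta))}$. The events $B_{i,\varepsilon}$ are disjoint, and on each of them $P_{(1)}/P_{(2)}\le\Pb(T_i+\delta)/\Pb(T_i)\le e^{-z\delta}=a$. Summing over $(i,\varepsilon)$ and letting $\eta\downarrow0$ proves (c).
\end{proof}

Lemmas \ref{l2} and \ref{l3} also cover the one-sided setting of Theorem \ref{thm:DB}, even with composite nulls.

\begin{corollary}\label{cor:one}
Consider the hypotheses $\mu_i\le0$ with $p$-values $\Pb(X_i)$, and let $a_0=(1-e^{-\alpha})/e$. The gap procedure with ratio $a_0$ has $FWER\le\alpha$ whenever the null statistics are nonnegatively correlated. With ratio $a_0^2$, it has $FWER\le\alpha$ for every $\Sigma_n$.
\end{corollary}

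\begin{proof}[Proof of Corollary \ref{cor:one}]
As before, we may remove the false nulls. In the first case, \eqref{eq:count} with $r=1$ and Lemma \ref{l2} bound the FWER by $-\ln(1-ea_0)=\alpha$. In the second case, \eqref{eq:count} with $r=2$ and Lemma \ref{l3} give the same bound.
\end{proof}

Thus, at $\alpha=.05$ and for any $n$, a factor of $280$ between consecutive two-sided $p$-values justifies rejection. For nonnegatively correlated one-sided tests, a factor of $56$ suffices.

\section{Effective number of hypotheses}

When there are many signals of moderate size, some of them fall among the nulls and no gap appears. However, a thinly populated interval also limits how far the nulls can reach. Define
$$w=2\sqrt{\ln\frac{4\sqrt{2\ln(2n)}+5}{\alpha}},\qquad N_c=\#\{i:|Y_i-c|\le w\},\quad c=0,1,2,\ldots,$$
and
\begin{equation}\label{eq:neff}
\hat n=\min_{c=0,1,2,\ldots}e^{c^2/2}(1+N_c),\qquad R=\sqrt{2\ln\hat n}.
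\end{equation}
Roughly speaking, $\hat n$ is the size of the largest independent null sample that could be hidden in the data. Note that $1\le\hat n\le n+1$ and $w=O(\sqrt{\ln\ln n})$. The \emph{effective Bonferroni procedure} rejects $H_{0i}$ if $Y_i>R+3w$.

\begin{theorem}\label{thm:eff}
The effective Bonferroni procedure has $FWER\le\alpha$ for all $n$, $\mu$ and $\Sigma_n$.
\end{theorem}

The proof uses the rotation of two independent normal vectors, a device familiar from Gaussian proofs of Dvoretzky's theorem~\cite{Pisier}.

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Assume $I_0$ is nonempty and let $m=\EE M$. Let $Z$ be a copy of $(X_i)_{i\in I_0}$ that is independent of $X$. Fix an integer $c\in[0,m]$, and choose $\omega\in[0,\pi/2]$ with $\cos\omega=c/m$. The vectors with coordinates
$$A_j=X_j\cos\omega+Z_j\sin\omega,\qquad B_j=-X_j\sin\omega+Z_j\cos\omega,\qquad j\in I_0,$$
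are independent, and each is distributed as $Z$. Choose, as a function of $A$, an index $i$ and a sign $\varepsilon$ maximizing $\varepsilon A_i$. Then $\varepsilon A_i$ is distributed as $M$, and $\varepsilon B_i\sim N(0,1)$.

By \eqref{eq:conc}, with probability at least $1-3e^{-w^2/4}$, both $|\varepsilon A_i-m|$ and $|B_i|$ are at most $w/\sqrt2$. Rotating back, the point $(\varepsilon X_i,\varepsilon Z_i)$ then lies within distance $w$ of $(c,\sqrt{m^2-c^2})$. In particular,
$$|Y_i-c|\le w\quad\text{and}\quad|Z_i|\ge\sqrt{m^2-c^2}-w .$$
On the other hand, at most $N_c$ indices $j\in I_0$ satisfy $|Y_j-c|\le w$. Given $X$, a union bound shows that all of them have $|Z_j|\le\sqrt{2\ln(1+N_c)}+w$, except with probability $e^{-w^2/2}$. So, except with probability $4e^{-w^2/4}$, we have $\sqrt{m^2-c^2}\le\sqrt{2\ln(1+N_c)}+2w$. The triangle inequality in the plane then gives
$$m\le\sqrt{c^2+2\ln(1+N_c)}+2w .$$
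This inequality is trivial for $c>m$. Hence $\PP(m>R+2w)\le4(m+1)e^{-w^2/4}$. Using \eqref{eq:conc} once more,
$$\PP(M>R+3w)\le(4m+5)e^{-w^2/4}\le\alpha.\qedhere$$
\end{proof}

We next show that the cutoff $R$ cannot be lowered to first order. Consider procedures that are defined for every finite list of $p$-values. Call such a procedure \emph{regular} at level $\alpha$ if
\begin{enumerate}
\item[(R1)] it does not depend on the labeling, and whenever it rejects a hypothesis it rejects all those with smaller or equal $p$-values;
\item[(R2)] a rejected hypothesis stays rejected when other hypotheses are removed from the list;
\item[(R3)] its FWER is at most $\alpha$ for any number of independent uniform $p$-values.
\end{enumerate}
The Bonferroni, Holm, Hochberg and Hommel procedures are regular. So is every closed testing procedure whose local tests are symmetric monotone functions of their own $p$-values and have level $\alpha$ under independence. Our two procedures are regular by \eqref{eq:rule}, \eqref{eq:neff} and the results above.

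\begin{theorem}\label{thm:opt}
Fix $\alpha\in(0,1)$, $\lambda\in(0,1]$ and $\epsilon>0$. For every regular procedure, every $\mu$, and every $\Sigma_n$ whose eigenvalues are at least $\lambda$,
$$\PP\big(\text{some $H_{0i}$ with $Y_i\le R-\epsilon\sqrt{2\ln n}$ is rejected}\big)\le\alpha+o(1)$$
as $n\to\infty$, uniformly in the procedure, $\mu$ and $\Sigma_n$.
\end{theorem}

Since $3w=o(\sqrt{\ln n})$, the effective Bonferroni cutoff is optimal to first order for each such $(\mu,\Sigma_n)$, and not only in a worst case. Moreover, its competitors are only required to be valid under independence.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
We shall find, among the $Y_i$, an exact independent null sample of size nearly $\hat n$. Write $X=V+\sqrt\lambda\,\xi$, where $V\sim N_n(\mu,\Sigma_n-\lambda I_n)$ and $\xi\sim N_n(0,I_n)$ are independent. We condition on $V$ throughout, and all estimates are uniform in $V$. The $Y_i$ are then independent, with densities
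$$f_i(y)=\phi_\lambda(y-V_i)+\phi_\lambda(y+V_i),\qquad y\ge0,$$
where $\phi_\lambda$ is the $N(0,\lambda)$ density. For integers $c\ge0$ put
$$D_c=[c,c+1),\qquad b_{ic}=\inf_{D_c}f_i,\qquad\Lambda_c=\sum_{i=1}^nb_{ic},\qquad\tilde n=\min_ce^{c^2/2}(1+\Lambda_c).$$
Then $1\le\tilde n\le n+1$. Let $\eta=\epsilon^2/5$, and take $n$ large.

\emph{Step 1: $\hat n\le n^\eta\tilde n$ with probability $1-o(1)$.} Uniformly in $c$ and in real $v$,
\begin{equation}\label{eq:harn}
\PP\big(|v+\sqrt\lambda\,\xi_1-c|\le w\big)\le n^{o(1)}\inf_{y\in D_c}\phi_\lambda(y-v)+\frac1n .
\end{equation}
Indeed, if $|v-c|>w+\ell$, the left side is at most $\Pb(\ell)\le1/n$. Otherwise, for $y\in D_c$ and $|y'-c|\le w$,
$$\frac{\phi_\lambda(y'-v)}{\phi_\lambda(y-v)}\le\exp\frac{(w+1)(3w+2\ell+1)}{2\lambda}=n^{o(1)},$$
and we integrate over $y'$. Apply \eqref{eq:harn} with $v=\pm V_i$ and sum over $i$. This gives $\EE(1+N_c)\le n^{o(1)}(1+\Lambda_c)$. Markov's inequality, at a value of $c$ attaining $\tilde n$, proves the claim.

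If $\tilde n<n^{3\eta}$, Step 1 gives $R\le2\sqrt\eta\,\ell<\epsilon\ell$ with probability $1-o(1)$, and there is nothing more to prove. So assume $\tilde n\ge n^{3\eta}$, and let $k=\lceil\tilde nn^{-2\eta}\rceil\le2\tilde nn^{-2\eta}$.

\emph{Step 2: finding a null sample of size $k$.} Let $\mathcal C=\{c:e^{c^2/2}\le\tilde nn^{-\eta}\}$. Every $c\in\mathcal C$ satisfies $c\le\ell$ and, by the definition of $\tilde n$,
\begin{equation}\label{eq:Lam}
\Lambda_c\ge\tfrac12\tilde ne^{-c^2/2}\ge\tfrac12n^\eta .
\end{equation}
Let $\psi_c$ be the density of $|N(0,1)|$ conditioned to lie in $D_c$. For $c\in\mathcal C$ we have $\psi_c\le\phi(c)/\phi(c+1)\le\kappa$, where $\kappa=e^{\ell+1}=n^{o(1)}$. Therefore
$$f_i\ge\sum_{c\in\mathcal C}\frac{b_{ic}}{\kappa}\,\psi_c .$$
We may thus generate the $Y_i$ in two stages. Independently for each $i$, assign the label $c\in\mathcal C$ with probability $b_{ic}/\kappa$, and no label with the remaining probability. Then draw $Y_i$ from $\psi_c$ if its label is $c$, and from the normalized remainder of $f_i$ if it has no label.

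Let $L_c$ be the number of indices with label $c$, so that $L_c=0$ for $c\notin\mathcal C$. For $c\in\mathcal C$, its mean is $\Lambda_c/\kappa$ and its variance is no larger. Independently of everything else, draw an auxiliary sample of $k$ independent $|N(0,1)|$ variables, and let $k_c$ be the number of them in $D_c$. For $c\in\mathcal C$, \eqref{eq:Lam} gives $\EE k_c\le ke^{-c^2/2}\le4n^{-2\eta}\Lambda_c$. By the Chebyshev and Markov inequalities,
$$\PP\Big(L_c<\frac{\Lambda_c}{2\kappa}\Big)\le8\kappa n^{-\eta},\qquad\PP\Big(k_c>\frac{\Lambda_c}{2\kappa}\Big)\le8\kappa n^{-2\eta}.$$
The probability that $k_c>0$ for some $c\notin\mathcal C$ is at most $kn^\eta/\tilde n\le2n^{-\eta}$. Since $|\mathcal C|\le\ell+1$, we have $k_c\le L_c$ for all $c$ with probability $1-o(1)$.

On this event, for each $c$, replace the $k_c$ auxiliary points in $D_c$ by the first $k_c$ observations with label $c$. Off this event, change nothing. Call the resulting unordered sample $\zeta$. Given the labels and the counts $(k_c)$, the points of $\zeta$ are independent, and $k_c$ of them have density $\psi_c$. The same is true of the auxiliary sample. Hence $\zeta$ has exactly the law of an unordered sample of $k$ independent $|N(0,1)|$ variables. With probability $1-o(1)$ it is a subsample of $(Y_1,\ldots,Y_n)$.

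\emph{Step 3: conclusion.} By (R3), with probability at least $1-\alpha$ the procedure rejects nothing when applied to $\zeta$ alone. If in addition $\zeta$ is a subsample, then by (R2) its largest point is not rejected in the full list. By (R1), no hypothesis with $Y_i\le\max\zeta$ is then rejected.

Let $t=\sqrt{2\ln(kn^{-\eta})}\in[0,\ell]$. Since $2\Pb(t)\ge2\phi(t+1)\ge n^{-o(1)}e^{-t^2/2}$,
$$\PP(\max\zeta\le t)\le\exp(-2k\Pb(t))\le\exp(-n^{\eta-o(1)})\to0 .$$
On the event of Step 1 we have $kn^{-\eta}\ge\hat nn^{-4\eta}$, so $t^2\ge R^2-4\eta\ell^2$. Hence $t\ge R-2\sqrt\eta\,\ell>R-\epsilon\ell$, and the theorem follows.
\end{proof}

\section{The Equicorrelated Setup}

We return to the model of Theorem \ref{thm:DB}, with common correlation $\rho\in(0,1)$, and add signals. Fix $\beta\in(0,1)$ and $r>0$. Suppose that $\lfloor n^{1-\beta}\rfloor$ means have absolute value $\sqrt{2r\ln n}$, with arbitrary signs, and that the others are zero. The \emph{average power} is the expected fraction of false nulls rejected. For the Bonferroni method, its limit jumps from zero to one at $r=1$. For the oracle threshold $u^*$, the jump occurs at $r=1-\rho$. Define
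$$r^*(\beta,\rho)=\frac{1-\rho}{4-3\rho}\Big(2-\rho\beta+2\sqrt{1-\rho\beta-\rho(1-\rho)\beta^2}\Big).$$

\begin{theorem}\label{thm:phase}
We have $1-\rho<r^*<1$. If $r>r^*$, the average power of the effective Bonferroni procedure tends to one. If $r<r^*$, every regular procedure has average power at most $\alpha+o(1)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Put $\sigma^2=1-\rho$. Write $X_i=\mu_i+\theta+\sigma\xi_i$, where $\theta\sim N(0,\rho)$ and the standard normal variables $\xi_i$ are all independent. Condition on $\theta$. We may assume $|\theta|\le w$, since $w\to\infty$. As $\hat n\le n+1$, only integers $c\le\ell+1$ matter in \eqref{eq:neff}. Uniformly in these $c$, with $x=c/\ell$, the count $N_c$ is a sum of independent indicators with mean
$$n^{1-x^2/\sigma^2+o(1)}+n^{1-\beta-(x-\sqrt r)^2/\sigma^2+o(1)} .$$
Fix $\eta>0$. By Markov's inequality, $1+N_c\le n^\eta(1+\EE N_c)$ except with probability $n^{-\eta}$. If $\EE N_c\ge n^\eta$, Chebyshev's inequality gives $N_c\ge\EE N_c/2$ except with probability $4n^{-\eta}$. There are $O(\ell)$ values of $c$, and $\eta$ is arbitrary. So $R^2/\ell^2$ converges in probability to
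$$\tau^2=\min_{x\ge0}\max\Big\{x^2,\ 1-\frac{\rho x^2}{\sigma^2},\ g(x)\Big\},\qquad g(x)=x^2+1-\beta-\frac{(x-\sqrt r)^2}{\sigma^2}.$$
Here the minimum is attained in $[0,1]$, because the value at $x=0$ is $1$.

For each false null, $Y_i/\ell\to\sqrt r$ in probability. Thus the effective Bonferroni procedure has limiting average power one if $\tau^2<r$. If $\tau^2>r$, Theorem \ref{thm:opt} with $\lambda=\sigma^2$ and $\epsilon<\tau-\sqrt r$ bounds the average power of every regular procedure by $\alpha+o(1)$.

It remains to compare $\tau^2$ with $r$. If $r>1$, then $\tau^2\le1<r$. Let $r\le1$, and put $x_1=\sigma\sqrt{(1-r)/\rho}$. The first two terms in the maximum are below $r$ exactly when $x_1<x<\sqrt r$. The function $g$ is increasing on $[0,\sqrt r]$. Hence $\tau^2<r$ if and only if $x_1<\sqrt r$ and $g(x_1)<r$. Since $g(x_1)=r-\beta+(2x_1\sqrt r-r)/\sigma^2$, these conditions read
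$$r>\sigma^2\qquad\text{and}\qquad q(r):=\rho(r+\sigma^2\beta)^2-4\sigma^2r(1-r)>0 .$$
Likewise, $\tau^2\le r$ if and only if $r\ge\sigma^2$ and $q(r)\ge0$. The convex quadratic $q$ satisfies $q(\sigma^2)=\rho\sigma^4((1+\beta)^2-4)<0$ and $q(1)>0$. Its larger root therefore lies in $(\sigma^2,1)$, and the quadratic formula identifies this root as $r^*$. So $\tau^2<r$ for $r>r^*$, and $\tau^2>r$ for $r<r^*$.
\end{proof}

Table~\ref{tab} lists some values of $r^*$. As the signals become sparser, that is, as $\beta\to1$, the boundary tends to the oracle value $1-\rho$.

For exact recovery, the oracle boundary is attained at every $\beta$. Indeed, $M/\ell\to\sqrt{1-\rho}$ and $\min_{I_1}\operatorname{sgn}(\mu_i)X_i/\ell\to\sqrt r-\sqrt{(1-\rho)(1-\beta)}$ in probability. By Theorem \ref{thm:power}(b), the gap procedure finds all signals when $\sqrt r>\sqrt{1-\rho}+\sqrt{(1-\rho)(1-\beta)}$. The corresponding boundary for the Bonferroni method is $\sqrt r=1+\sqrt{(1-\rho)(1-\beta)}$.

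\begin{table}[ht]
\centering
\caption{Critical signal strength $r$ for full average power}
\label{tab}
\begin{tabular}{cccccc}
\hline
Correlation & Bonferroni & \multicolumn{3}{c}{$r^*(\beta,\rho)$} & Oracle\\
\cline{3-5}
$(\rho)$ & & $\beta=.25$ & $\beta=.5$ & $\beta=.75$ & $(1-\rho)$\\
\hline
0.1 & 1 & .959 & .943 & .923 & .9\\
0.3 & 1 & .866 & .821 & .767 & .7\\
0.5 & 1 & .746 & .682 & .603 & .5\\
0.7 & 1 & .573 & .505 & .422 & .3\\
0.9 & 1 & .271 & .231 & .183 & .1\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

For normal statistics, the conservativeness of the Bonferroni method is not a necessary price of validity under unknown correlation. Much of the loss can be recovered from the statistics themselves, and Theorems \ref{thm:eff} and \ref{thm:opt} determine, to first order, how much.

Our results have some limitations. The gap procedure does not dominate the Bonferroni or Holm procedures, since signals may fill the gap. One can run it alongside Holm's procedure, splitting $\alpha$ between them and pooling the rejections. The margin $3w$ in Section 4 is too large for realistic $n$, so the power of that procedure is an asymptotic result, although its validity is exact. The lower bound concerns regular procedures only. Finally, the best constant in Theorem \ref{thm:gap} lies between $1$ and $14$. We do not know whether the bound $a/(1-a)$, which holds under independence, holds for every correlation matrix.

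\begin{thebibliography}{99}
\small
\bibitem{BL} Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} \textbf{123} 259--281.
\bibitem{Bobkov} Bobkov, S. G. (2003). Localization proof of the Bakry--Ledoux isoperimetric inequality and some applications. \emph{Theory Probab. Appl.} \textbf{47} 308--314.
\bibitem{CCK} Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} \textbf{162} 47--70.
\bibitem{Chev} Cheverud, J. M. (2001). A simple correction for multiple comparisons in interval mapping genome scans. \emph{Heredity} \textbf{87} 52--58.
\bibitem{DasB} Das, N. and Bhandari, S. K. (2019). Bound on FWER for correlated normal distribution. arXiv:1908.02193.
\bibitem{DD} Datta, S. and Dey, M. (2025). An asymptotically exact multiple testing procedure under dependence. arXiv:2508.09671.
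\bibitem{Dey} Dey, M. (2022). On asymptotic behaviors of stepwise multiple testing procedures. arXiv:2212.08372.
\bibitem{DeyB} Dey, M. and Bhandari, S. K. (2021). FWER goes to zero for correlated normal. arXiv:2110.05070.
\bibitem{Efron} Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} \textbf{102} 93--103.
\bibitem{GS} Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} \textbf{26} 2605--2638.
\bibitem{Guo} Guo, W. (2009). A note on adaptive Bonferroni and Holm procedures under dependence. \emph{Biometrika} \textbf{96} 1012--1018.
\bibitem{HR} Hiltunen, C. and Rho, Y. (2026). Improving the power of Bonferroni adjustments under joint normality and exchangeability. arXiv:2602.20118.
\bibitem{Kozbur} Kozbur, D. (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv:2107.10766.
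\bibitem{MMB} Meinshausen, N., Maathuis, M. H. and B\"uhlmann, P. (2011). Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. \emph{Ann. Statist.} \textbf{39} 3369--3391.
\bibitem{Neeman} Neeman, J. (2014). A multidimensional version of noise stability. \emph{Electron. Commun. Probab.} \textbf{19}. arXiv:1307.8082.
\bibitem{Pisier} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge Univ. Press.
\bibitem{Samp} Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} \textbf{24} 130--132.
\bibitem{SS} Schweder, T. and Spj{\o}tvoll, E. (1982). Plots of $P$-values to evaluate many tests simultaneously. \emph{Biometrika} \textbf{69} 493--502.
\bibitem{Sidak} \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} \textbf{62} 626--633.
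\bibitem{TLT} Taylor, J. E., Loftus, J. R. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac--Rice formula. \emph{Ann. Statist.} \textbf{44} 743--770.
\bibitem{WY} Westfall, P. H. and Young, S. S. (1993). \emph{Resampling-Based Multiple Testing}. Wiley, New York.
\end{thebibliography}

\end{document}
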